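\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the Arkhis--Efimov theorem on open-loop contraction in affine nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Arkhis and Efimov on feedforward inputs that make a control-affine system contractive and incrementally exponentially stable. The symmetric part of the Jacobian of the control field is assumed to be uniformly sign-definite on time windows separated by gaps of bounded length. That of the drift is assumed to be bounded above, by a constant on the gaps and by an integrable function of time on each window. One large smooth pulse per window then yields any prescribed rate. The proof consists of a limit, a count of intervals and Gr\"onwall's inequality, and it needs no lower bound on the lengths of the windows. Examples illustrate the design and the role of the hypotheses.
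\end{abstract}

\section{Introduction}
Incremental stability asks that the solutions of a system forget their initial conditions, whether or not there is an equilibrium. Contraction is the infinitesimal form of this property. The classical sufficient condition for both, due to Demidovich (see \cite{pavlov}), is uniform negativity of the symmetric part of the Jacobian. It was extended to Riemannian metrics in \cite{lohmiller} and to Finsler Lyapunov functions in \cite{forni}. Negativity can also be relaxed to a condition on time integrals, see \cite{coppel}, \cite{zhou} for stability and \cite{lu}, \cite{vrabel} for incremental stability.

A system lacking these properties may acquire them through feedback \cite{zamani} or through an open-loop signal \cite{lee}. For systems of the form
\begin{equation*}
\dot x=f(t,x)+u(t)G(t,x),
\end{equation*}
Arkhis and Efimov \cite[Theorem 2]{ae} obtained the existence of a \(\mathcal C^2\) open-loop input enforcing contraction. They assume that the symmetric part of \(\partial G/\partial x\) is uniformly sign-definite on recurrent time windows, and that the symmetric part of \(\partial f/\partial x\) admits upper bounds independent of the state. Their idea, which is kept here, is to offset the growth between the windows by strong decay inside them.

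The proof in \cite{ae}, the only one known to us, requires a large input at \emph{every} instant of a window. The input must therefore be continued smoothly through the gaps between the windows. This is done by locating the instants at which definiteness is lost, treating several sign cases, and gluing the pieces. A piecewise-defined weighted Lyapunov function is then differentiated in the Dini sense, and a separate theorem leads from contraction to incremental stability.

The observation of this note is that the input may vanish at the ends of a window. As the amplitude of a pulse grows, the total expansion inside its window tends to zero, while the total decay tends to infinity. The input can thus be zero on all the gaps, and none of the steps just listed is needed. The remaining tools are classical, and the proof is given in full. It produces a \(\mathcal C^\infty\) input under weaker hypotheses. It also covers systems that satisfy the assumption of \cite{ae} but for which the gluing is impossible (Section \ref{sec:illustration}). One implicit hypothesis of \cite{ae} has to be made explicit, see Remark \ref{rem:compare}.

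\noindent\textbf{Notation}
\begin{itemize}
\item \(|\cdot|\) stands for the Euclidean norm, \(\|\cdot\|\) for the induced matrix norm, and \(I_n\) for the \(n\times n\) identity.
\item For symmetric matrices, \(P\le Q\) means that \(Q-P\) is positive semidefinite.
\item \(r^+=\max\{r,0\}\) for \(r\in\mathbb R\).
\end{itemize}

\section{Preliminaries}
All vector fields \(F:\mathbb R\times\mathbb R^n\to\mathbb R^n\) below are continuous and have a continuous Jacobian \(J_F=\partial F/\partial x\). This includes the \(\mathcal C^2\) fields of \cite{ae}. To the system
\begin{equation}\label{sys}
\dot x=F(t,x)
\end{equation}
and to each of its solutions \(x(\cdot)\) is attached the linearization
\begin{equation}\label{lin}
\dot{\delta x}=J_F(t,x(t))\,\delta x.
\end{equation}
Let \(\phi_{t_0}(t,x_0)\) be the solution of \eqref{sys} equal to \(x_0\) at time \(t_0\). The system is \emph{forward complete} if this solution always exists for all \(t\ge t_0\). The following two notions are those of \cite{ae}.

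\begin{definition}\label{def:con}
A forward complete system \eqref{sys} is \emph{contractive}, with constants \(k,\lambda>0\), if along each of its solutions, every solution of \eqref{lin} obeys
\begin{equation*}
|\delta x(t)|\le ke^{-\lambda(t-t_0)}|\delta x(t_0)|\quad\text{whenever }t\ge t_0.
\end{equation*}
\end{definition}

\begin{definition}\label{def:ies}
A forward complete system \eqref{sys} is \emph{incrementally exponentially stable} (IES), with constants \(k,\lambda>0\), if every pair of its solutions obeys, whenever \(t\ge t_0\),
\begin{equation*}
|x_1(t)-x_2(t)|\le ke^{-\lambda(t-t_0)}|x_1(t_0)-x_2(t_0)|.
\end{equation*}
\end{definition}

\section{Problem statement}
Two vector fields \(f\) and \(G\) are given. We look for a smooth scalar function \(u\) of time alone such that
\begin{equation}\label{aff}
\dot x=F(t,x):=f(t,x)+u(t)G(t,x)
\end{equation}
is contractive and IES. The hypotheses concern the matrices
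\begin{equation*}
A=J_f+J_f^\top,\qquad R=J_G+J_G^\top,
\end{equation*}
in terms of which \(J_F+J_F^\top=A+uR\).

\section{Main results}
\subsection{Connection between Definitions \ref{def:con} and \ref{def:ies}}
Theorem 1 of \cite{ae} states that contraction implies IES. The design below does not use this fact, but we include it, with its converse, for completeness.

\begin{theorem}\label{thm:equiv}
A forward complete system \eqref{sys} is contractive if and only if it is IES, with the same constants.
\end{theorem}
\begin{proof}
Fix \(t\ge t_0\). By differentiable dependence on initial conditions \cite[Ch.~V]{hartman}, the map \(\Phi=\phi_{t_0}(t,\cdot)\) is \(\mathcal C^1\), and the solutions of \eqref{lin} satisfy \(\delta x(t)=D\Phi(x(t_0))\delta x(t_0)\). Thus Definition \ref{def:con} says that \(\|D\Phi\|\le ke^{-\lambda(t-t_0)}\) on \(\mathbb R^n\), and Definition \ref{def:ies} says that \(\Phi\) is Lipschitz with this constant. The first property gives the second by the mean value inequality. The second gives the first by taking difference quotients.
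\end{proof}

The equivalence and this argument are known, see \cite[Prop.~1]{barabanov} and \cite[Prop.~3.1]{yin}.

\subsection{Control design by pulses}
Let \((a_i)_{i\in\mathbb Z}\) be strictly increasing, with \(a_i\to\pm\infty\) as \(i\to\pm\infty\). Call the intervals \(W_i=[a_{2i},a_{2i+1}]\) \emph{windows}, and the intervals \((a_{2i+1},a_{2i+2})\) \emph{gaps}.

\begin{assumption}\label{ass}
For some such sequence and some \(M,L>0\), the following hold.
\begin{itemize}
\item[(a)] For each \(i\) there are \(\sigma_i\in\{-1,1\}\), \(m_i>0\) and an integrable \(\varepsilon_i:W_i\to\mathbb R\) such that, on \(W_i\times\mathbb R^n\),
\begin{equation*}
\sigma_iR(t,x)\ge m_iI_n,\qquad A(t,x)\le\varepsilon_i(t)I_n.
\end{equation*}
\item[(b)] Each gap has length at most \(L\), and \(A(t,x)\le MI_n\) for all \(t\) in a gap and all \(x\in\mathbb R^n\).
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:compare}
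Assumption 1 of \cite{ae} requires in addition a common value of the \(m_i\) and a positive lower bound on the lengths of the windows. It bounds \(A\) on the windows by a function \(\varepsilon(t)\) whose regularity is not stated, and the proof there starts by taking the maximum of \(\varepsilon\) on each window. With \(\varepsilon_i\) equal to this maximum, it is a special case of Assumption \ref{ass}. Some such reading is unavoidable: for an arbitrary finite-valued \(\varepsilon\) the conclusion is false (Section \ref{sec:conditions}).
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let \(\alpha,\gamma>0\). There is a \(\mathcal C^\infty\) input \(u:\mathbb R\to\mathbb R\), vanishing on the gaps, for which \eqref{aff} is forward complete, contractive and IES, with
\begin{equation*}
\lambda=\alpha/2,\qquad k=e^{(M+\alpha)L/2+\gamma}.
\end{equation*}
\end{theorem}
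\begin{proof}
Put \(B=(M+\alpha)L\).

\emph{The input.} Let \(b_i\in\mathcal C^\infty(\mathbb R)\) be positive in the interior of \(W_i\) and zero elsewhere. For gains \(h_i>0\), set
\begin{equation}\label{input}
u=-\sum_{i\in\mathbb Z}\frac{\sigma_ih_i}{m_i}\,b_i .
\end{equation}
The sum is locally finite, so \(u\) is \(\mathcal C^\infty\). Define \(q=\varepsilon_i+\alpha-h_ib_i\) on \(W_i\) and \(q=M+\alpha\) on the gaps. By Assumption \ref{ass}, for all \(t\) and \(x\),
\begin{equation}\label{jac}
J_F(t,x)+J_F(t,x)^\top\le(q(t)-\alpha)I_n.
\end{equation}
As \(h_i\to\infty\), we have \(\int_{W_i}q\to-\infty\). Also \(\int_{W_i}q^+\to0\) by dominated convergence, since \(q^+\le|\varepsilon_i|+\alpha\) and \(q^+\to0\) in the interior of \(W_i\). Fix each \(h_i\) so large that
\begin{equation}\label{gain}
\int_{W_i}q\le-B,\qquad\int_{W_i}q^+\le\gamma .
\end{equation}

\emph{The count.} Suppose that \([t_0,t]\) contains exactly \(N\) whole windows. As windows and gaps alternate, it meets at most \(N+1\) gaps, each contributing at most \(B\) to the integral of \(q\). It meets at most two further windows, those containing \(t_0\) or \(t\), each contributing at most \(\gamma\). Hence
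\begin{equation}\label{count}
\int_{t_0}^tq\le-NB+(N+1)B+2\gamma=B+2\gamma.
\end{equation}

\emph{The estimate.} Since \(F(t,x)-F(t,y)\) equals \(\int_0^1J_F(t,y+s(x-y))(x-y)\,ds\), inequality \eqref{jac} gives
\begin{equation}\label{osl}
2(x-y)^\top\big(F(t,x)-F(t,y)\big)\le(q(t)-\alpha)|x-y|^2.
\end{equation}
Taking \(y=0\) shows that \(\frac{d}{dt}|x|^2\le(q+1)|x|^2+|F(t,0)|^2\) along solutions, which excludes finite escape times. Now let \(z\) be a solution of \eqref{lin} or a difference of two solutions of \eqref{aff}. By \eqref{jac} or \eqref{osl}, respectively, \(\frac{d}{dt}|z|^2\le(q-\alpha)|z|^2\). Gr\"onwall's inequality and \eqref{count} yield
\begin{equation*}
|z(t)|^2\le e^{B+2\gamma}e^{-\alpha(t-t_0)}|z(t_0)|^2,\qquad t\ge t_0,
\end{equation*}
which proves both contraction and IES.
\end{proof}

The last step is standard. The passage from \eqref{jac} to \eqref{osl} is Demidovich's argument \cite{pavlov}, used with a time-dependent bound in \cite[Remark 2]{vrabel}, and a bound of the form \eqref{count} is the criterion for uniform exponential stability in \cite[Lemma 1]{zhou}. The contribution here is the choice \eqref{input}, \eqref{gain}.

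\begin{remark}\label{rem:explicit}
As in \cite{ae}, the rate is arbitrary. The constant \(k\) exceeds the one implicit in the Lyapunov estimate of \cite{ae} by the factor \(e^\gamma\), which is as close to \(1\) as desired.

The gains can be made explicit if \(\varepsilon_i\) is a positive constant and a \(\mathcal C^2\) input is enough. Let \(\ell\) be the length of \(W_i\), put \(K=\varepsilon_i+\alpha\), and take \(b_i(t)=\sin^4(\pi(t-a_{2i})/\ell)\) on \(W_i\). Then \(\int_{W_i}q=\ell(K-3h_i/8)\). Since \(\sin\pi s\ge2\min\{s,1-s\}\) on \([0,1]\), the part of \(W_i\) where \(q>0\) has length at most \(\ell(K/h_i)^{1/4}\), and \(q\le K\) there. So \eqref{gain} holds for
\begin{equation}\label{explicit}
h_i=\max\left\{\frac83\Big(K+\frac B\ell\Big),\ K\Big(\frac{K\ell}{\gamma}\Big)^4\right\}.
\end{equation}
\end{remark}

For periodic vector fields, one pulse can simply be repeated.

\begin{corollary}\label{cor}
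Let \(f\) and \(G\) be \(T\)-periodic in \(t\), with \(A\le MI_n\) on \(\mathbb R\times\mathbb R^n\) for some \(M>0\). Suppose that \(\sigma R\ge mI_n\) on \([a,b]\times\mathbb R^n\) for some \(a<b\), \(m>0\) and \(\sigma\in\{-1,1\}\). Then for every \(\lambda>0\), some \(T\)-periodic \(\mathcal C^\infty\) input makes \eqref{aff} contractive and IES with rate \(\lambda\). Moreover, for each \(t_0\) there is exactly one \(T\)-periodic solution \(\eta\) on \([t_0,\infty)\), and every solution satisfies
\begin{equation*}
|x(t)-\eta(t)|\le ke^{-\lambda(t-t_0)}|x(t_0)-\eta(t_0)|,\qquad t\ge t_0,
\end{equation*}
where \(k\) is the IES constant.
\end{corollary}
\begin{proof}
Shrink \([a,b]\) so that \(b-a<T\). Assumption \ref{ass} holds with \(W_i=[a+iT,b+iT]\), \(\varepsilon_i=M\) and \(L=T\). In \eqref{input}, take translates of one pulse and a common gain, so that \(u\) is \(T\)-periodic. Let \(P=\phi_{t_0}(t_0+T,\cdot)\). The iterate \(P^N\) has Lipschitz constant at most \(ke^{-\lambda NT}\), which is less than \(1\) for large \(N\), so it has a unique fixed point \(x^*\). The point \(P(x^*)\) is also fixed by \(P^N\), hence \(x^*\) is the unique fixed point of \(P\). It gives the unique \(T\)-periodic solution, and the estimate is a case of IES.
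\end{proof}

This fixed point argument is the usual one for entrainment \cite{russo}. Corollary 1 of \cite{ae} is stated without a bound on \(A\), but it fails if \(A\) is unrestricted (Section \ref{sec:conditions}).

\section{Examples}
In this section \(p\) is a smooth \(2\)-periodic function that vanishes on \([0,1]\) and is positive on \((1,2)\).

\subsection{Illustration for Theorem \ref{thm:main}}\label{sec:illustration}
For the scalar system
\begin{equation}\label{ex}
\dot x=x+u(t)\big(x-p(t)x^3\big)
\end{equation}
we have \(A=2\) and \(R=2-6p(t)x^2\). Assumption \ref{ass} holds with \(a_i=i\), \(\sigma_i=L=1\) and \(m_i=\varepsilon_i=M=2\). For \(\alpha=\gamma=2\), formula \eqref{explicit} gives \(h_i=64\). Thus the input equal to \(-32\sin^4(\pi t)\) on each \([2i,2i+1]\), and to zero elsewhere, makes \eqref{ex} contractive and IES with \(\lambda=1\) and \(k=e^4\).

This system also satisfies the assumption of \cite{ae}, but the construction given there does not apply to it. That construction requires \(u(t)R(t,x)\le0\) for all \(x\) on the gaps. Here \(R(t,\cdot)\) takes both signs at every instant of a gap, so \(u\) must vanish on the gaps. It also requires \(|u|\) to be bounded away from zero on each window, and no continuous input meets both demands. Letting the input vanish at the ends of the windows therefore also closes a gap in the original argument.

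\subsection{Conservativeness of conditions}\label{sec:conditions}
Assumption \ref{ass} is only sufficient, as the case \(f=-x\), \(G=0\) shows. However, the two conditions on \(A\) that are stated here and not in \cite{ae} cannot be omitted.

\emph{Finiteness of \(\varepsilon\) is not enough.} Let \(\psi\) be smooth and supported in \([-2,2]\), with \(\psi(y)=y\) for \(|y|\le1\). For \(j\ge2\), let \(w_j\ge0\) be smooth and supported in the interior of \(S_j=[2^{-j},2^{1-j}]\), with \(\int w_j=\ln j\). Take \(a_i=i\) and
\begin{equation*}
f(t,x)=\sum_{j\ge2}w_j(t)\psi(x-j),\qquad G(t,x)=x.
\end{equation*}
The sum is locally finite in \(x\), so \(f\) is smooth. We have \(R=2\), and \(A=0\) for \(t\notin(0,1/2)\). At each instant at most one \(w_j\) is nonzero, so \(\sup_xA(t,x)<\infty\). All the inequalities assumed in \cite{ae} thus hold with a finite-valued \(\varepsilon\).

Let \(u\) be any continuous input. The system is forward complete: it is linear for \(t\le0\), local existence carries solutions past \(t=0\), and \(f\) is bounded on \([\tau,\infty)\times\mathbb R\) for each \(\tau>0\). Put \(U=\max_{[0,1]}|u|\), consider the solution with \(x(2^{-j})=j\), and let \(y=x-j\). On \(S_j\), as long as \(|y|\le1\),
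\begin{equation*}
\dot y=(w_j+u)y+ju,\quad\text{whence}\quad|y|\le j^22^{-j}Ue^U.
\end{equation*}
For large \(j\) this bound is less than \(1\), so it holds throughout \(S_j\). Over \(S_j\), the displacement \(\delta x\) is then multiplied by \(\exp\int_{S_j}(w_j+u)\ge je^{-U}\), which is unbounded in \(j\). The system is not contractive, and by Theorem \ref{thm:equiv} it is not IES.

\emph{Periodicity does not replace a bound on \(A\).} The system
\begin{equation*}
\dot x=p(t)\sin(x^2)+u(t)p(t+1)x
\end{equation*}
satisfies all the hypotheses of Corollary \ref{cor} except that bound, with \(T=2\) and \([a,b]=[1/3,2/3]\). On \([1,2]\) the input has no effect, and each \(x_j=\sqrt{2\pi j}\), \(j\ge1\), is a constant solution. Along it, \(\delta x\) is multiplied by \(\exp(2x_j\int_1^2p)\), which is again unbounded in \(j\). No input makes this system contractive.

\section{Conclusion}
Under Assumption \ref{ass}, one smooth pulse per window enforces contraction and incremental exponential stability at any prescribed rate. Each amplitude is fixed by the two scalar inequalities \eqref{gain}, independently of the others, and nothing needs to be known about the control field between the windows. The argument relies on definiteness of \(R\) on the windows. It therefore does not address the question, raised in \cite{ae}, of inputs that do not enter the Jacobian.

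\end{document}
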